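# A polylogarithmic memory threshold for a bundle method with model-free descent test

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bundle method of Syrtseva, de Oliveira, Demassey and van Ackooij accepts a trial point by a test that ignores the decrease predicted by the model. Its cluster points are critical even if the bundle is emptied at every serious step. We ask whether its stability centers converge, and show that this depends on how many cuts are remembered. In dimension $n$, suppose that the cuts at the latest $(\log j)^\gamma$ centers are present at the $j$-th serious step, with $\gamma>2\cdot4^n n!$. Then the centers converge on every convex problem with a Slater point. They also converge on nonconvex problems whose subtracted components have Lipschitz gradients, under a constraint qualification and a Łojasiewicz inequality with exponent $1/2$. For $n\ge5$, memory of order $(\log j)^{(n-4)/2}$ is insufficient, even for a convex semialgebraic problem and a constant prox-parameter. For each Łojasiewicz exponent above $1/2$, there is a weakly convex semialgebraic problem on which remembering all centers is insufficient. In both counterexamples, null-step cuts are discarded at the next serious step, as the method permits.

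**Keywords:** Non-smooth Optimization, Bundle Methods, Limited Memory, Convergence of Iterates

**Mathematics Subject Classification:** 90C25, 90C26, 65K05, 49J52

# 1 Introduction.

This work studies the iterates of a bundle method for problems of the form

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad c(x)\le0,\qquad f=f_1-f_2,\quad c=c_1-c_2. \tag{1.1}$$

Here $X\subset\mathbb R^n$ is a nonempty polytope. On an open convex set containing $X$, the functions $f_1,c_1$ are convex and $f_2,c_2$ are locally weakly convex. The nonlinear constraint may be absent.

The method is due to Syrtseva, de Oliveira, Demassey and van Ackooij [13]. It moves its stability center $\hat x$ to a trial point $x^+$ when

$$H(x^+;\hat x)\le H(\hat x;\hat x)-\frac\kappa2\|x^+-\hat x\|^2, \tag{1.2}$$

where $H$ is an improvement function. We call this test *model-free*, because the cutting-plane model does not appear in it. Tests of this kind are also used in [5, 14].

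It is proved in [13] that the cluster points of the centers are critical. Remark 5.5 of that paper adds that this remains true if all old cuts are thrown away after each serious step. We ask whether the centers themselves converge, and whether that can depend on the cuts thrown away.

Say that a run has *memory* $(M_j)$ if the model producing its $j$-th serious step contains the cuts at the latest $\lfloor M_j\rfloor$ centers. We prove the following.

i) Let $M_j\ge(\log j)^\gamma$ for large $j$, with $\gamma>2\cdot4^n n!$. Then the centers converge if the problem is convex and has a Slater point. Their path has finite length if $f_2,c_2$ have Lipschitz gradients and the cluster points satisfy a constraint qualification and the Łojasiewicz inequality with exponent $1/2$ (Theorem 4.3).

ii) For $n\ge5$ and any $K\ge1$, the centers can fail to converge with memory $K(\log(j+2))^{(n-4)/2}$. The example is convex and semialgebraic, has exponent $1/2$ and no nonlinear constraint, and uses a constant prox-parameter (Theorem 5.3).

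iii) The exponent $1/2$ in i) cannot be raised uniformly in the dimension. For every larger exponent there is a weakly convex semialgebraic example in which the cuts at all centers are kept and the centers do not converge (Theorem 5.4).

For convex problems in dimension $n\ge5$, the memory that guarantees convergence thus lies between two positive powers of $\log j$. We do not determine the best power. The runs in ii) and iii) discard each null-step cut at the next serious step, and they use the oracle's freedom to choose subgradients. For ii), Appendix B removes that freedom, at the price of one more variable and of semialgebraicity.

The classical descent test, which demands a fixed fraction of the predicted decrease, behaves differently. For convex minimization with a fixed prox-parameter, its centers converge however much the bundle is compressed [4], and the complexity bounds of [6] need only a few cuts. For weakly convex functions, Atenas, Sagastizábal, Silva and Solodov [1] obtain convergence under an error bound. Xu, Li and Pong [15] treat the same framework for level-bounded Kurdyka–Łojasiewicz functions, with no restriction on the exponent. Larger bundles are known to improve the *rate* on piecewise smooth functions [10]. We know of no earlier result in which a growing memory decides whether the iterates converge.

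The abstract theory of [2] does not cover (1.2), since a short serious step need not produce a subgradient of comparable size. Other limits of the Kurdyka–Łojasiewicz approach in nonsmooth optimization are discussed by Noll [11].

Our starting observation is that (1.2) is a borderline test. On a convex problem, the centers travel a bounded distance each time the optimality gap is halved. Convergence follows if the harmful steps account for a summable share of these distances. We obtain this from a geometric estimate: along a path of length $\Lambda$, the earlier cuts of a Lipschitz convex function can be wrong by $\varepsilon$ only $O((1+\Lambda/\varepsilon)^{1-\alpha_n})$ times, where $\alpha_n>0$.

Section 2 recalls the method. Section 3 proves the geometric estimate, and Section 4 derives convergence from it. The counterexamples are in Section 5.

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $[a]_+=\max\{a,0\}$, and $D$ for the diameter of $X$. The normal cone and indicator function of $X$ are $N_X$ and $i_X$, and $X^c$ is the feasible set of (1.1). The symbol $\partial$ denotes the limiting subdifferential, which equals Clarke's for weakly convex functions. A *cut* of a function at a point is its linearization there along a subgradient.

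# 2 Definition and prerequisites

## 2.1 The method and its memory

Fix $\rho\ge0$ and $\sigma\in[0,1)$. The improvement function is

$$H(x;y)=\max\{f(x)-\tau_f(y),\ c(x)-\tau_c(y)\},$$

with $\tau_f(y)=f(y)+\rho[c(y)]_+$ and $\tau_c(y)=\sigma[c(y)]_+$. At a center $\hat x$, its model is

$$\check H(x)=\max\{\check f_1(x)-\bar f_2(x)-\tau_f(\hat x),\ \check c_1(x)-\bar c_2(x)-\tau_c(\hat x)\}.$$

Here $\check f_1,\check c_1$ are the maxima of the cuts of $f_1,c_1$ in the bundle, and $\bar f_2,\bar c_2$ are the cuts of $f_2,c_2$ at $\hat x$. If the nonlinear constraint is absent, the second entry of each maximum is dropped. The oracles may return any subgradient.

**Algorithm 1** ([13, Algorithms 1 and 2], with zero tolerance)

**Step 0 (Initialization)** Choose $\hat x\in X$, $\kappa\in(0,\frac12)$ and $\mu\ge\kappa$. Put the cuts at $\hat x$ in the bundle.

**Step 1 (Trial point)** Let $x^+$ minimize $\check H+\frac\mu2\|\cdot-\hat x\|^2$ over $X$. Stop if $x^+=\hat x$. Otherwise call the oracles at $x^+$.

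**Step 2 (Descent test)**

(a) If (1.2) holds, the step is *serious*. Set $\hat x=x^+$ and replace $\mu$ by any number in $(0,\mu]$. The new bundle is any family of computed cuts containing those at $x^+$.

(b) Otherwise the step is *null*. The new bundle contains the cuts at $\hat x$ and $x^+$, and those with a positive multiplier in Step 1. Compute
$$\nu=\frac{2\max\{\bar f_2(x^+)-f_2(x^+),\ \bar c_2(x^+)-c_2(x^+),\ 0\}}{\|x^+-\hat x\|^2}.$$
If $\nu\ge\mu-2\kappa$, set $\mu=\nu+1$.

**Step 3 (Loop)** Return to Step 1.

We number the successive centers $x_1,x_2,\dots$ and put $d_j=x_{j+1}-x_j$. The model and prox-parameter that produce $x_{j+1}$ are denoted by $\check H_j$ and $\mu_j$.

**Definition 2.1.** Let $M_j\ge1$ be real numbers. A run has *memory* $(M_j)$ if the bundle defining $\check H_j$ contains the cuts at $x_i$ for all $i\ge1$ with $1\le j+1-i\le M_j$.

Every run has memory $M_j\equiv1$. A run that deletes nothing has memory $M_j=j$.

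We use the constraint qualification

$$c(\bar x)<0\qquad\text{or}\qquad 0\notin\partial c_1(\bar x)-\partial c_2(\bar x)+N_X(\bar x), \tag{2.1}$$

which is regarded as satisfied when the constraint is absent. We say that (1.1) has *exponent* $\vartheta\in(0,1)$ at $\bar x\in X^c$ if, for some $C>0$,

$$\big(f(x)-f(\bar x)\big)^\vartheta\le C\|s\| \tag{2.2}$$

for all $x\in X^c$ near $\bar x$ with $f(x)>f(\bar x)$ and all $s\in\partial(f+i_{X^c})(x)$. Many models with exponent $1/2$ are identified in [9].

**Proposition 2.2** ([13, Prop. 2.4, Lemma 5.1, Thms. 5.8 and B.1])**.**

*i) There is $\bar\mu\ge0$ such that every cut of $f_2$ or $c_2$ at a point $y\in X$ exceeds that function by at most $\frac{\bar\mu}2\|\cdot-y\|^2$ on $X$.*

*ii) The prox-parameters of a run are bounded by some $\mu_{\max}$.*

*iii) Let $\bar x$ be a cluster point of the centers, or the last center if there is one. If (2.1) holds, then $\bar x$ is feasible and critical: for some $\bar\lambda\ge0$ with $\bar\lambda c(\bar x)=0$,*
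$$0\in\partial f_1(\bar x)-\partial f_2(\bar x)+\bar\lambda[\partial c_1(\bar x)-\partial c_2(\bar x)]+N_X(\bar x).$$

## 2.2 Estimates along the serious steps

Consider a run with infinitely many serious steps. If some center is feasible, then (1.2) makes all later centers feasible, and we put $\varphi=f$. Otherwise we put $\varphi=c$. In the first case $H(x_j;x_j)=0$ for large $j$, and in the second $H(x_j;x_j)=(1-\sigma)c(x_j)$. In both cases, for large $j$,

$$\varphi(x_j)-\varphi(x_{j+1})\ \ge\ H(x_j;x_j)-H(x_{j+1};x_j)\ \ge\ \frac\kappa2\|d_j\|^2. \tag{2.3}$$

Define the remaining and the predicted decrease by

$$t_j=\varphi(x_j)-\lim_i\varphi(x_i),\qquad v_j=H(x_j;x_j)-\check H_j(x_{j+1}).$$

Then $t_j$ eventually decreases strictly to zero, and $\sum_j\|d_j\|^2<\infty$.

Let $s_j$ be the sum of the subgradients of $f_1$ and $c_1$ returned at $x_j$. Fix $L>0$ that bounds all $\|s_j\|$ and is a Lipschitz constant on $X$ for $f$ and for all the models.

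**Lemma 2.3.** *For large $j$ we have $v_j\le L\|d_j\|$. If the run has memory $(M_j)$ and $1\le j+1-i\le M_j$, then also*

$$v_j\le\Big(1+\frac{\bar\mu}\kappa\Big)(t_j-t_{j+1})+\langle s_{j+1}-s_i,\ x_{j+1}-x_i\rangle. \tag{2.4}$$

*Proof.* The first claim follows from $\check H_j(x_j)=H(x_j;x_j)$.

If a convex function has subgradients $s,s'$ at $x,x'$, the error at $x'$ of its cut at $x$ lies between $0$ and $\langle s'-s,x'-x\rangle$. Apply this to $f_1$ and $c_1$, and apply Proposition 2.2 i) to $f_2$ and $c_2$. We obtain

$$H(x_{j+1};x_j)\le\check H_j(x_{j+1})+\langle s_{j+1}-s_i,x_{j+1}-x_i\rangle+\frac{\bar\mu}2\|d_j\|^2.$$

Combining this with (2.3) gives (2.4). □

# 3 Counting cuts along a path

By (2.4), a large predicted decrease that is not realized separates the new center from every remembered center. The next result bounds how often this can happen. Its notation is independent of the algorithm.

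**Proposition 3.1.** *Put $\alpha_n=1/(4^n n!)$. There is a constant $C_n$ with the following property. If the pairs $(x_i,s_i)\in\mathbb R^n\times\mathbb R^n$, $i=1,\dots,N$, satisfy*

$$\|s_i\|\le L,\qquad\sum_{i<N}\|x_{i+1}-x_i\|\le\Lambda,\qquad\langle s_i-s_k,x_i-x_k\rangle\ge\varepsilon>0\quad(i\ne k),$$

*then $N\le C_n(1+L\Lambda/\varepsilon)^{1-\alpha_n}$.*

Comparing consecutive points gives the exponent $1$. The volume count familiar from polyhedral approximation [7] gives $n/2$. We need an exponent below $1$. The treatment of thick groups below is a quantitative form of the local boundedness of monotone operators [12].

*Proof.* We use induction on $n$. For $n=0$ the hypotheses force $N\le1$. Let $n\ge1$; implied constants depend only on $n$.

Replacing $(x_i,s_i)$ by $(Lx_i/\varepsilon,\,s_i/L)$, we may assume $L=\varepsilon=1$. Then $\|x_i-x_k\|\ge\frac12$ for $i\ne k$.

Fix $r\ge1$. Split the indices into at most $1+\Lambda/r$ groups of consecutive indices, each spanning a path of length at most $r$. Call a group $G$ *thin* if some unit vector $u$ satisfies

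$$|\langle s_i-s_k,u\rangle|\le\frac1{2r}\qquad\text{for all } i,k\in G,$$

and *thick* otherwise.

*Thin groups.* Project the $x_i$ and $s_i$, $i\in G$, onto $u^\perp$. Norms and lengths do not increase, and each product $\langle s_i-s_k,x_i-x_k\rangle$ changes by at most $\frac12$. The induction hypothesis gives

$$|G|\le C_{n-1}(1+2r)^{1-\alpha_{n-1}}.$$

*Thick groups.* The set $K_G=\operatorname{conv}\{s_i:i\in G\}$ has width greater than $1/(2r)$ in every direction. By John's theorem [8], it contains an ellipsoid whose dilation by $n$ about its center contains $K_G$. Hence $K_G$ contains a ball of radius $2\beta$, where $\beta=1/(8nr)$.

Fix a $\beta$-net of the unit ball with $O(r^n)$ points. Label each thick group by a net point $b$ such that $K_G$ contains the ball of radius $\beta$ about $b$.

Let two distinct groups $G,G'$ have the same label $b$. Let $\Delta$ be the first point of $G$ minus the first point of $G'$. There are $i\in G$ and $k\in G'$ with

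$$\langle s_i-b,\Delta\rangle\le-\beta\|\Delta\|,\qquad\langle s_k-b,\Delta\rangle\ge\beta\|\Delta\|.$$

Since $\|x_i-x_k-\Delta\|\le2r$, we get

$$0\le\langle s_i-s_k,x_i-x_k\rangle\le-2\beta\|\Delta\|+4r.$$

Thus $\|\Delta\|\le16nr^2$, and all points in groups labelled $b$ lie in one ball of radius $17nr^2$. They are $\frac12$-separated, so there are $O(r^{2n})$ of them. The thick groups therefore contain $O(r^{3n})$ points altogether, whatever the value of $\Lambda$.

Adding the two counts yields

$$N=O\big(r^{3n}+(r+\Lambda)\,r^{-\alpha_{n-1}}\big).$$

Take $r=(1+\Lambda)^{1/(4n)}$. The claim follows because $\alpha_n=\alpha_{n-1}/(4n)\le\frac14$. □

# 4 Convergence Analysis

Until Theorem 4.3 we assume that there are infinitely many serious steps. Our memory condition is

$$M_j\ge(\log j)^\gamma\quad\text{for all large } j,\qquad\text{where }\ \gamma>2/\alpha_n=2\cdot4^n n!. \tag{4.1}$$

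The first result applies to the general problem (1.1).

**Proposition 4.1.** *Suppose that the memory of the run satisfies (4.1) and that $t_j=O(\|d_j\|)$. Then, for every $a>0$,*

$$\sum_{j:\ v_j\ge at_j}\|d_j\|<\infty.$$

*Proof.* For a large integer $b$, put $T=2^{-b}$ and

$$J_b=\{j:\ T/2<t_j\le T\},\qquad A_b=\{j\in J_b:\ v_j\ge at_j\}.$$

The set $J_b$ is a finite interval of integers. Implied constants below do not depend on $b$.

By (2.3), $\sum_{j\in J_b}\|d_j\|^2\le2T/\kappa$. Each $\|d_j\|$ with $j\in J_b$ is at least a constant times $T$, so

$$|J_b|=O(1/T),\qquad\sum_{j\in J_b}\|d_j\|=O(1). \tag{4.2}$$

Remove from $A_b$ the indices $j\le T^{-1/2}$. Remove also those with $(1+\bar\mu/\kappa)(t_j-t_{j+1})\ge aT/4$; there are $O(1)$ of these. Call the remaining indices *marked*. By (4.1), every marked $j$ satisfies $M_j\ge M:=\lfloor(b/3)^\gamma\rfloor$.

Split $J_b$ into $W\le1+|J_b|/M=O(1/(TM))$ windows of at most $M$ consecutive indices. If $i<j$ are marked and lie in the same window, the cuts at $x_{i+1}$ belong to $\check H_j$. Since $v_j\ge aT/2$, inequality (2.4) gives

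$$\langle s_{j+1}-s_{i+1},\ x_{j+1}-x_{i+1}\rangle\ge aT/4.$$

Let $\Lambda_w$ be the sum of the $\|d_j\|$ over window $w$. By Proposition 3.1, this window contains $O((1+\Lambda_w/T)^{1-\alpha_n})$ marked indices. Hölder's inequality and (4.2) give

$$\sum_w\Big(1+\frac{\Lambda_w}T\Big)^{1-\alpha_n}\le W^{\alpha_n}\Big(W+\frac1T\sum_w\Lambda_w\Big)^{1-\alpha_n}=O\big(T^{-1}M^{-\alpha_n}\big).$$

The number of removed indices is of smaller order. Hence $|A_b|=O(T^{-1}b^{-\gamma\alpha_n})$, and

$$\sum_{j\in A_b}\|d_j\|\le\sqrt{2T|A_b|/\kappa}=O\big(b^{-\gamma\alpha_n/2}\big).$$

This is summable in $b$, because $\gamma\alpha_n>2$. □

We next identify two situations in which this sum includes all late steps.

**Lemma 4.2.** *Suppose that $f_2,c_2$ are differentiable with Lipschitz gradients on $X$, and that (2.1) holds at every cluster point of the centers. Then $\liminf_j v_j/t_j>0$ in each of the following cases:*

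*i) no center is feasible;*

*ii) the problem has exponent $1/2$ at every cluster point.*

*Proof.* Pass to a subsequence that realizes the lower limit and converges to a point $\bar x$. This point is feasible by Proposition 2.2.

As the gradients of $f_2,c_2$ are Lipschitz, $\check H_j(z)\le H(z;x_j)+O(\|z-x_j\|^2)$. Comparing $x_{j+1}$ with $z$ in Step 1, we find a constant $C_1$ such that

$$v_j\ge H(x_j;x_j)-H(z;x_j)-C_1\|z-x_j\|^2\qquad\text{for all } z\in X. \tag{4.3}$$

There are $\tilde x\in X$, numbers $\omega,\lambda_0>0$ and a neighbourhood $U$ of $\bar x$ such that

$$c(x+\lambda(\tilde x-x))\le[c(x)]_+-\omega\lambda\qquad\text{for } x\in U\cap X,\ \ 0\le\lambda\le\lambda_0\le1. \tag{4.4}$$

If $c(\bar x)<0$, this follows from continuity with $\tilde x=\bar x$. Otherwise, (2.1) says that $\bar x$ does not minimize $c_1-\langle\nabla c_2(\bar x),\cdot\rangle$ over $X$. Hence there are $\tilde x\in X$ and $\omega>0$ with

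$$c_1(\tilde x)-c_1(x)-\langle\nabla c_2(x),\tilde x-x\rangle\le-2\omega$$

for all $x\in X$ near $\bar x$. The left side of (4.4) is then at most $c(x)-2\omega\lambda+O(\lambda^2)$, which proves (4.4). If the constraint is absent, take $\tilde x=\bar x$ and $\omega=1$, and ignore the statements about $c$.

Choose $\beta>0$ with $\beta LD\le(1-\sigma)/2$, and put $a=\min\{(1-\sigma)/2,\ \omega\beta\}$.

*Case i).* Here $t_j=c(x_j)$ and $H(x_j;x_j)=(1-\sigma)t_j$. For large $j$, the point $z=x_j+\beta t_j(\tilde x-x_j)$ satisfies

$$f(z)-\tau_f(x_j)\le\beta LDt_j,\qquad c(z)-\tau_c(x_j)\le(1-\sigma-\omega\beta)t_j.$$

So (4.3) gives $v_j\ge at_j-O(t_j^2)$.

*Case ii).* By case i), we may assume that $x_j$ is feasible, so that $t_j=f(x_j)-f(\bar x)$. For a large constant $R$, let $y_j$ minimize $f+\frac R2\|\cdot-x_j\|^2$ over $X^c$, and put $\Delta_j=f(x_j)-f(y_j)$. Then

$$\frac R2\|y_j-x_j\|^2\le\Delta_j\le L\|y_j-x_j\|.$$

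In particular $\|y_j-x_j\|\le2L/R$ and $\Delta_j\le2L^2/R$. For $R$ and $j$ large, we may therefore use (2.2) and (4.4) at $y_j$. Since $R(x_j-y_j)\in\partial(f+i_{X^c})(y_j)$,

$$t_j\le\Delta_j+C^2R^2\|y_j-x_j\|^2\le(1+2C^2R)\Delta_j. \tag{4.5}$$

Take $z=y_j+\beta\Delta_j(\tilde x-y_j)$. Then $f(z)-f(x_j)\le-\Delta_j/2$ and $c(z)\le-\omega\beta\Delta_j$, so $H(z;x_j)\le-a\Delta_j$. Moreover $\|z-x_j\|^2=O(\Delta_j/R)$, with a constant independent of $R$. For $R$ large enough, (4.3) gives $v_j\ge a\Delta_j/2$, and (4.5) finishes the proof. □

We can now state the positive result.

**Theorem 4.3** (Convergence of the stability centers)**.** *Consider a run of Algorithm 1 whose memory satisfies (4.1).*

*i) Suppose that $f_2=c_2=0$, and that either the nonlinear constraint is absent or $c(\tilde x)<0$ for some $\tilde x\in X$. Then the centers converge to a solution of (1.1).*

*ii) Suppose that $f_2,c_2$ are differentiable with Lipschitz gradients on $X$. Suppose also that, at every cluster point of the centers, (2.1) holds and the problem has exponent $1/2$. Then $\sum_j\|d_j\|<\infty$, and the centers converge to a critical point.*

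*If there is a last center, it is regarded as the only cluster point.*

*Proof.* Under the assumptions of i), condition (2.1) holds throughout $X$ and critical points are solutions. By Proposition 2.2, in both items it remains to treat the convergence of an infinite sequence of centers.

Whenever Lemma 4.2 applies, there is $a>0$ with $at_j\le v_j\le L\|d_j\|$ for large $j$. Proposition 4.1 then gives $\sum_j\|d_j\|<\infty$. This proves ii), and also i) when no center is feasible.

Now consider i) with eventually feasible centers. Let $z$ be a cluster point. It solves (1.1), and $t_j=f(x_j)-f(z)$. Choose $\beta>0$ with $\beta(f(\tilde x)-f(z))\le\frac12$, and set

$$z_j=z+\beta t_j(\tilde x-z),$$

with $\tilde x=z$ if the constraint is absent. For large $j$ we have $z_j\in X$, and convexity gives

$$f(z_j)-f(x_j)\le-t_j/2,\qquad c(z_j)\le\beta t_jc(\tilde x).$$

Hence $\check H_j(z_j)\le H(z_j;x_j)\le-at_j$ for some $a>0$. The optimality condition $-\mu_jd_j\in\partial(\check H_j+i_X)(x_{j+1})$ yields

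$$\mu_j\langle d_j,x_{j+1}-z_j\rangle\le\check H_j(z_j)-\check H_j(x_{j+1})\le v_j-at_j. \tag{4.6}$$

In particular $at_j\le(L+\mu_{\max}D)\|d_j\|$, so Proposition 4.1 applies. We use it in the inequality

$$\|x_{j+1}-z\|^2-\|x_j-z\|^2\le2\langle d_j,x_{j+1}-z\rangle.$$

If $v_j\ge at_j$, the right side is at most $2D\|d_j\|$, and these terms are summable. If $v_j<at_j$, then (4.6) bounds the right side by

$$2\langle d_j,z_j-z\rangle\le2\beta Dt_j\|d_j\|=O(\|d_j\|^2),$$

which is also summable. Therefore $\|x_j-z\|$ converges. Its limit is zero because $z$ is a cluster point. □

# 5 Illustrative counterexamples

In this section the nonlinear constraint is absent, $\kappa\in(0,\frac12)$ is arbitrary, and $\mu\equiv1$. We first give conditions under which a prescribed sequence is a sequence of centers. We then construct two sequences that meet them.

## 5.1 Prescribing the stability centers

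**Lemma 5.1.** *Let $P=[-1,1]^{n-1}$. Let $h_1:\mathbb R^{n-1}\to\mathbb R$ be convex and semialgebraic with $h_1(0)=0$. Let $h_2$ be a convex quadratic form, and put $h=h_1-h_2$. Consider points $x_j\in P$ with $d_j=x_{j+1}-x_j\ne0$, cuts $\ell_j$ of $h_1$ at $x_j$, and affine functions $a_j$ such that*

$$h(x_1)<\frac\kappa2,\qquad h(x_{j+1})\le h(x_j)-\frac\kappa2\|d_j\|^2, \tag{5.1a}$$

$$a_j\le h_1\ \text{ on } P,\qquad\nabla a_j=\nabla h_2(x_j)-d_j, \tag{5.1b}$$

$$a_j(x_{j+1})\ge\ell_i(x_{j+1})\quad\text{whenever } 1\le j+1-i\le M_j. \tag{5.1c}$$

*Put $X=\{(x,w):w\ge0,\ \|x\|_\infty\le1-w\}$ and $f_2(x,w)=h_2(x)$. Then there is a convex semialgebraic $f_1:\mathbb R^n\to\mathbb R$ with $f_1(0,1)=0$ and*

$$f_1(x,w)=(1-w)\,h_1\Big(\frac x{1-w}\Big)\qquad\text{for }(x,w)\in X,\ w<1, \tag{5.2}$$

*for which Algorithm 1 has a run with $\mu\equiv1$, memory $(M_j)$ and centers $(x_j,0)$.*

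*Proof.* The coefficients of the $a_j$ are bounded, by (5.1b) and by (5.1c) with $i=j$. Let $\mathcal A$ be the set of affine minorants of $h_1$ on $P$ whose coefficients obey a fixed bound. Choose the bound so that $\mathcal A$ contains all $a_j$ and all cuts of $h_1$ at points of $P$. For a constant $B>0$, define

$$f_1(x,w)=\max\Big\{h_1(x)-Bw,\ \max_{a\in\mathcal A}\,[a(x)-wa(0)]\Big\}.$$

This function is finite, convex and semialgebraic, and $f_1(0,1)=0$.

For $(x,w)\in X$ with $w<1$ we have $a(x)-wa(0)=(1-w)\,a(x/(1-w))$. So the inner maximum equals the right side of (5.2). That value is at least $h_1(x)$, by convexity and $h_1(0)=0$. This proves (5.2).

Consequently, $\ell_j(x)-Bw$ is a cut of $f_1$ at $(x_j,0)$, and $a_j(x)-wa_j(0)$ is a cut of $f_1$ at the apex $(0,1)$. We let the oracle return these cuts.

Suppose that the center is $(x_j,0)$ and that the bundle consists of the cuts $\ell_i(x)-Bw$ with $1\le j+1-i\le M_j$. The objective of Step 1 is $-Bw$ plus a function whose Lipschitz constant on $X$ is bounded independently of $j$ and $B$. Every $(x,w)\in X$ lies within $\sqrt n\,(1-w)$ of the apex. For $B$ large, the trial point is therefore the apex.

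There $f=0>h(x_j)-\kappa/2$, and the distance from the center is at least one. So the step is null. Since $f_2$ is convex, $\nu=0<1-2\kappa$, and $\mu$ stays equal to one. The cut $a_j(x)-wa_j(0)$ is added to the bundle.

With this new cut alone, Step 1 would return $(x_{j+1},0)$. Indeed, the gradient in $x$ of its objective vanishes there by (5.1b), and the derivative in $w$ is $-a_j(0)\ge0$. The other cuts can only increase the objective, and by (5.1c) they do not increase it at this point. Hence $(x_{j+1},0)$ is the next trial point.

This step is serious by (5.1a). We discard the apex cut, select the center cuts prescribed by $M_{j+1}$, and repeat. □

The same centers arise with any smaller memory. In particular, they arise when the bundle is emptied at every serious step. If $M_j$ is nondecreasing, it suffices to verify the hypotheses for large $j$ and discard the first terms.

## 5.2 A tour near the boundary of a cone

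Fix $m\ge1$ and put $Q=[0,1/m]^m$. The following elementary lemma is proved in Appendix A.

**Lemma 5.2.** *Let $M_j\ge1$ be nondecreasing, with $M_j=O(j)$ and $M_{2j}=O(M_j)$. Put $\delta_j=M_j^{-1/m}$. There are points $p_j\in Q$ and a constant $b\in(0,1]$ such that*

$$\|p_{j+1}-p_j\|=O(\delta_j),\qquad\|p_i-p_j\|^2\ge4b\,\delta_j^2\quad\text{whenever } 1\le j-i\le M_j.$$

For $\xi=(y,r,z)\in\mathbb R^m\times\mathbb R\times\mathbb R$, define

$$\lambda_p(\xi)=2\langle p,y\rangle-\|p\|^2r-z,\qquad g(\xi)=\Big[\max_{p\in Q}\lambda_p(\xi)\Big]_+.$$

The function $g$ is convex, positively homogeneous and semialgebraic. Given positive numbers $r_j$ decreasing to zero, put

$$g_j=b\,r_j\delta_j^2,\qquad\xi_j=\big(r_jp_j,\ r_j,\ r_j\|p_j\|^2-g_j\big).$$

Then $\lambda_p(\xi_j)=g_j-r_j\|p-p_j\|^2$. Thus $g(\xi_j)=g_j$, and $\lambda_{p_j}$ is a cut of $g$ at $\xi_j$. Also,

$$\|\xi_j\|_\infty=r_j,\qquad\|\xi_{j+1}-\xi_j\|\le C_2\,(r_j\delta_j+r_j-r_{j+1}), \tag{5.3}$$

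where $C_2$ does not depend on the choice of the $r_j$.

In both examples, $\xi$ is a block of the variable $x$ and $h_1(x)=g(\xi)+\psi(x)$ with $\psi$ convex. We take $\ell_j$ to be $\lambda_{p_j}$ plus a cut of $\psi$ at $x_j$. By Lemma 5.2,

$$\ell_i(x_{j+1})\le\psi(x_{j+1})-3g_{j+1}\qquad\text{whenever } 1\le j+1-i\le M_j.$$

Since $g\ge0$, conditions (5.1b) and (5.1c) follow from

$$a_j\le\psi\ \text{ on } P,\qquad\nabla a_j=\nabla h_2(x_j)-d_j,\qquad\psi(x_{j+1})-a_j(x_{j+1})\le3g_{j+1}. \tag{5.4}$$

## 5.3 A convex problem

**Theorem 5.3** (Insufficient memory)**.** *Let $n\ge5$, $K\ge1$ and $M_j=K(\log(j+2))^{(n-4)/2}$. There is a problem (1.1) in $\mathbb R^n$, without nonlinear constraint, with the following properties:*

*i) $f_2=0$, $f_1$ is convex and semialgebraic, and the problem has exponent $1/2$ at every solution;*

*ii) Algorithm 1 has a run with $\mu\equiv1$ and memory $(M_j)$ whose centers accumulate at every point of a nondegenerate segment.*

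*Proof.* Take $m=n-4$, so that $\delta_j^2=K^{-2/m}/\log(j+2)$. Write $x=(\xi,\theta)$ with $\theta\in\mathbb R$, and set

$$\psi(x)=\|\xi\|_\infty^2,\qquad h_2=0,\qquad r_j=\frac\eta j,\qquad\theta_j=\sin(g_1+\dots+g_j).$$

Here $\eta>0$ is a small constant, and $x_j=(\xi_j,\theta_j)$. The numbers $g_j$ are of order $1/(j\log(j+2))$, so they tend to zero and have infinite sum. The cluster points of $(x_j)$ therefore form the segment $\{0\}\times[-1,1]$.

We have $h(x_j)=g_j+r_j^2\to0$ and

$$h(x_j)-h(x_{j+1})\ge\frac{b\eta\delta_j^2}{j(j+1)}.$$

By (5.3) and $|\theta_{j+1}-\theta_j|\le g_{j+1}$, we also have $\|d_j\|\le C_3\eta\delta_j/j$, with $C_3$ independent of $\eta$. So (5.1a) holds for small $\eta$, once the first terms are discarded.

Define

$$a_j(x)=-\langle d_j,x\rangle-\|d_j\|_1^2-|\theta_{j+1}-\theta_j|.$$

Its gradient is $-d_j$. On $P$ we have $a_j(x)\le\|d_j\|_1\|\xi\|_\infty-\|d_j\|_1^2\le\psi(x)$. Finally,

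$$\psi(x_{j+1})-a_j(x_{j+1})\le2g_{j+1}+O(j^{-2})\le3g_{j+1}$$

for large $j$. Thus (5.4) holds, and Lemma 5.1 gives ii).

By (5.2), $f=g(\xi)+\|\xi\|_\infty^2/(1-w)$ on $X$ away from the apex. The solutions are the points of $X$ with $\xi=0$, and the optimal value is zero. If $s\in\partial(f+i_X)(\xi,\theta,w)$, comparison with $(0,\theta,w)\in X$ gives

$$f\le\|s\|\,\|\xi\|\le\|s\|\sqrt{nf}.$$

This proves i). □

In this run the achieved decrease is $O(1/j)$ times the predicted one. The classical test would reject all its late serious steps.

## 5.4 A weakly convex problem

**Theorem 5.4** (Exponents above one half)**.** *For every $\vartheta\in(\frac12,1)$ there is a problem (1.1), without nonlinear constraint and in a dimension depending on $\vartheta$, with $f_1$ convex and semialgebraic and $f_2$ a convex quadratic form, on which Algorithm 1 has a run with the following properties:*

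*i) $\mu\equiv1$, and the cuts at all centers are kept;*

*ii) the cluster points of the centers form a nondegenerate segment of global minimizers, at each of which the problem has exponent $\vartheta$.*

*Proof.* An exponent implies every larger one, so we may assume that $\vartheta$ is rational. Put $q=1/(1-\vartheta)>2$, and choose $m\ge2$ with $1+1/m<2\vartheta$. Take $M_j=j$, so that $\delta_j=j^{-1/m}$.

Write $x=(\xi,\zeta,\theta)$ with $\zeta,\theta\in\mathbb R$, and set

$$\psi(x)=|\zeta|^q+\|x\|^2,\qquad h_2(x)=\|x\|^2.$$

For a small $\eta\in(0,\frac18)$, let $x_j=(\xi_j,\zeta_j,\theta_j)$, where

$$r_j=\eta j^{1/m-1},\qquad\zeta_j=(\eta/j)^{1/q},\qquad\theta_j=\tfrac12+\eta\sin(\log j).$$

The cluster points are the points $(0,0,\theta)$ with $|\theta-\frac12|\le\eta$.

Here $g_j=b\eta j^{-1-1/m}$ and $h(x_j)=g_j+\eta/j$. Hence $h(x_j)-h(x_{j+1})\ge\eta/(j(j+1))$. By (5.3), $\|d_j\|\le C_4\eta/j+o(1/j)$, with $C_4$ independent of $\eta$. Again (5.1a) holds for small $\eta$, once the first terms are discarded.

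Let $e$ be the unit vector of the coordinate $\zeta$, and put

$$x_j'=x_j-\tfrac12d_j-\tfrac q2\zeta_{j+1}^{q-1}e,$$

$$a_j(x)=\zeta_{j+1}^q+q\zeta_{j+1}^{q-1}(\zeta-\zeta_{j+1})+\|x\|^2-\|x-x_j'\|^2.$$

The function $a_j$ is affine, lies below $\psi$, and has gradient $2x_j-d_j$. Since $\zeta_j^{q-1}=(\eta/j)^\vartheta$,

$$\psi(x_{j+1})-a_j(x_{j+1})=\|x_{j+1}-x_j'\|^2=O(j^{-2\vartheta})=o(g_{j+1}).$$

Thus (5.4) holds for large $j$, and Lemma 5.1 provides the run.

It remains to check the exponent. By (5.2), on $X$ away from the apex,

$$f(x,w)=g(\xi)+\frac{|\zeta|^q}{(1-w)^{q-1}}+\frac{w}{1-w}\|x\|^2.$$

This function is nonnegative and vanishes at the cluster points. Near them, $X$ coincides with $\{w\ge0\}$ and $\|x\|\ge\frac14$. Let $s\in\partial(f+i_X)(x,w)$ at such a nearby point. There are three cases.

- If $w>0$, the $w$-component of $s$ is at least $\frac1{16}$.
- If $w=0$ and $g(\xi)>0$, the $z$-component of $s$ equals $-1$.
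- If $w=0$ and $g(\xi)=0$, the $\zeta$-component of $s$ has modulus $q|\zeta|^{q-1}=qf^\vartheta$.

In each case (2.2) holds. □

# 6 Conclusion

Under the model-free test, bundle management after serious steps has no effect on the criticality of cluster points, but it can decide whether the centers converge. For convex problems with a Slater point, a dimension-dependent power of $\log j$ remembered centers is sufficient. From dimension five on, a smaller positive power is insufficient. For problems with Lipschitz-smooth subtracted components satisfying (2.1), the sufficient memory also works at Łojasiewicz exponent $1/2$, and no larger exponent works in all dimensions.

Several points remain open. The best power lies between $(n-4)/2$ and $2\cdot4^n n!$, and the upper bound is too large to serve as a practical rule. For nonsmooth $f_2$ or $c_2$ we have only Proposition 4.1. Finally, Theorem 5.4 does not decide what happens above exponent $1/2$ when all null-step cuts are kept as well.

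# Appendices

## A Proof of Lemma 5.2

For $k\ge1$, divide $Q$ into $N=2^{km}$ equal cubes. List their centers as $P_1,\dots,P_N$, starting at the corner next to the origin, so that consecutive cubes share a facet. The *tour of level $k$* is

$$P_1,P_3,\dots,P_{N-1},P_N,P_{N-2},\dots,P_2.$$

Its steps have length $O(2^{-k})$, and it starts and ends within $O(2^{-k})$ of the origin.

Form $(p_j)$ by concatenating tours. A tour starting at index $j'$ is given the least level $k$ with $2^{km}>M_{2j'}$. The levels are nondecreasing. The growth assumptions give $2^{km}=O(M_{j'})=O(j')$. Hence, throughout this tour, $M_j$ is comparable to $2^{km}$ and $\delta_j$ is comparable to $2^{-k}$. This proves the bound on $\|p_{j+1}-p_j\|$, including at the junctions of tours.

Let $i<j$, with $j$ in a tour of level $k$ that starts at $j'$. The coordinates of points of level $k$ are odd multiples of $2^{-k-1}/m$, and those of lower levels are even multiples. So if $p_i\ne p_j$, then $\|p_i-p_j\|\ge2^{-k-1}/m$, which is at least a constant times $\delta_j$.

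If $p_i=p_j$, then $i$ lies in an earlier tour of the same level. Thus $j-i\ge2^{km}$ and $j'>2^{km}$. It follows that $j<2j'$, and so $M_j\le M_{2j'}<2^{km}\le j-i$. □

## B A convex example in which the oracle has no choice

The oracle of Lemma 5.1 returns different subgradients at the same point. In the convex case this can be avoided by defining the function as the supremum of its prescribed cuts. For other counterexamples built by convex interpolation, see [3].

**Theorem B.1.** *Let $n$ and $M_j$ be as in Theorem 5.3. There are a polytope in $\mathbb R^{n+1}$ and a Lipschitz convex function $f$ for which Algorithm 1, with $f_2=0$, no nonlinear constraint, $\mu\equiv1$ and memory $(M_j)$, has a run whose centers do not converge, and $f$ is affine near every point at which the oracle is called.*

*Proof.* Keep the data from the proof of Theorem 5.3, with the cuts $\ell_j=\lambda_{p_j}+2r_jr-r_j^2$. Since $a_j(0)<0$, we can choose $1>u_1>u_2>\dots>0$ with $u_j^2\le-a_j(0)$. Define

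$$L_j(x,w,u)=\ell_j(x)-\big(B+u_j+\ell_j(0)\big)w-u_ju,$$

$$A_j(x,w,u)=a_j(x)-\big(a_j(0)+u_j^2\big)w+2u_ju.$$

We minimize $f=\sup_j\max\{L_j,A_j\}$ over $X\times[0,1]$. The coefficients are bounded, so $f$ is finite, convex and Lipschitz.

At $(x_j,0,0)$ we have

$$L_j=h(x_j),\qquad L_i\le h(x_j)-(r_i-r_j)^2,\qquad A_i\le h(x_j)-g_j.$$

At $(0,1,u_j)$ we have

$$A_i=u_j^2-(u_i-u_j)^2,\qquad L_i=-B-u_i(1+u_j).$$

Both $(r_i)$ and $(u_i)$ are strictly decreasing. Hence $f=L_j$ near the first point and $f=A_j$ near the second.

Let the center be $(x_j,0,0)$, with a bundle of remembered cuts $L_i$. For large $B$, the cut $L_j$ alone gives the trial point $(0,1,u_j)$, by the argument of Lemma 5.1. The cuts $L_i$ with $i<j$ are smaller there, so they do not change the trial point. Its value is positive, so the step is null and $A_j$ enters the bundle.

The slopes of $A_j$ in $w$ and $u$ are nonnegative. As in Lemma 5.1, conditions (5.1) make $(x_{j+1},0,0)$ the next trial point and the next center. We then discard $A_j$ and repeat. □
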